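\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{times}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A Spectral Norm Threshold for Learning the Distribution of a Gaussian Restricted Boltzmann Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian Restricted Boltzmann Machine (GRBM) is a standard energy-based model for continuous data.
Its visible distribution is a Gaussian mixture with exponentially many components, so general mixture algorithms need exponential time to learn it.
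We study learning this distribution on $\R^n$ to total variation error $\epsilon$ when the weight matrix has spectral norm at most $R$, with no restriction on the number of hidden units and no non-degeneracy condition.
We show that the complexity changes sharply at $R=1$.
For every $R<1$ there is a quasi-polynomial time algorithm, and the statistical query complexity is $n^{\tilde\Theta(\log(n/\epsilon))}$.
It is therefore superpolynomial however small the constant $R$ is, although polynomially many samples suffice.
If all hidden units with a smooth log-partition function are allowed, the query complexity is $n^{\Theta(\log(n/\epsilon))}$.
For every $R>1$ it is $2^{\Omega(n)}$, and estimating the energy function is at least as hard as learning parity with noise.
\end{abstract}

\section{Introduction}

A basic question about a generative model is whether it can be learned efficiently from its own samples.
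For Restricted Boltzmann Machines (RBMs) with binary inputs, algorithms and lower bounds are known in terms of the degree or the $l_1$ norm of each unit \cite{bkm,gkk,bb20}.
For real-valued data one uses the Gaussian RBM \cite{welling,hs}, whose weight matrix $W$ is normally dense.
The natural measure of its size is then the spectral norm, which does not depend on the choice of orthonormal coordinates for the data.

The existing guarantees do not cover this setting.
A dense matrix of constant spectral norm can have columns of $l_1$ norm $\sqrt n$.
Viewed as a mixture, a machine with $m$ hidden units has $2^m$ components.
Recovering the weights is not a way out, since $m$ may be far larger than $n$ and very different machines may have almost the same distribution.
To our knowledge, it has been open whether any constant bound on $\|W\|$ permits learning in subexponential time, and whether a small enough bound permits polynomial time.

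We answer the first question positively, and the second negatively for statistical query (SQ) algorithms.
Let $\ell=\log(n/\epsilon)$. For hidden units in $\{\pm1\}$ and $\|W\|\le R$ we prove the following.

\begin{center}
\begin{tabular}{|l|c|c|}\hline
 & $0<R<1$ & $R>1$\\\hline
Running time & $n^{O(\ell^2)}$ & as hard as noisy parity (to estimate the energy)\\
SQ upper bound & $n^{O(\ell)}$ & \\
SQ lower bound & $n^{\Omega(\ell/\log\ell)}$ & $2^{\Omega(n)}$\\\hline
\end{tabular}
\end{center}

The upper bounds use only that the log-partition function of each hidden unit has second derivative at most one.
For this wider family the lower bound becomes $n^{\Omega(\ell)}$, which is tight.

For the upper bounds we expand each hidden unit to first order.
The remainders are functions of one-dimensional projections of the input, and their total weight is at most $n\|W\|^2$, whatever the number of units.
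Hence a machine is determined by its one-dimensional marginals, and these are determined by $O(\ell)$ moments.
For the lower bounds we use a row of units with equal weights and equally spaced biases.
Such a row is almost exactly a quadratic function, so it cannot be told apart from additional Gaussian noise.
Displacing its biases plants a high-degree Hermite polynomial when $R<1$ and a parity when $R>1$.

\subsubsection*{Related Works}

The closest work is that of Goel, Klivans and Koehler \cite{gkk}, who learn binary RBMs with $l_1$-bounded weights by polynomial approximation and give lower bounds from sparse parity.
Bresler et al.\ \cite{bkm} separate ferromagnetic from general RBMs of bounded degree, and \cite{bb20} treats sparse latent variables.
Algorithms for spherical Gaussian mixtures \cite{dk,gkl} take time quasi-polynomial in the number of components, or in the number of small balls covering the means. Both numbers can be exponential for a GRBM.

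The value $\|W\|=1$ is known as a threshold for \emph{sampling}.
The hidden layer is an Ising model with interaction $W^\top W$, and the visible layer is its Hubbard--Stratonovich transform, which is log-concave below that value \cite{bb19,ekz}.
Above it, sampling an Ising model is hard \cite{gkk24}, and so is learning to sample one \cite{rv}.
Our construction for $R>1$ borrows the use of Curie--Weiss blocks from this literature.
That binary RBMs can represent parity is due to \cite{martens}, and the use of noisy parity against density evaluators is due to \cite{kearns94}.

Several other tools are taken from earlier work.
Bounding the Taylor remainder of an RBM log-partition function in spectral norm is a technique of \cite{carlson}, extended in \cite{fan} to Gaussian inputs with bounded weights. They expand in the parameters, whereas we expand in the input.
Closeness of one-dimensional Gaussian mixtures with matching moments is standard \cite{wy}.
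Our algorithm combines score matching \cite{hyv} over polynomials \cite{pabbaraju} with Langevin dynamics started from a data point \cite{kv}.
Hiding a moment-matching distribution in a random direction is the method of \cite{dks}. The difficulty here is to match the moments exactly with a machine of small norm.

\section{Preliminaries}

\subsection{RBM with Gaussian Input}

A hidden unit is a probability measure $\pi_j$ on $\R$ with finite log-partition function $\psi_j(z)=\log\int e^{zh}\pi_j(dh)$.
We call it \emph{smooth} if $\psi_j''\le1$ on $\R$.
A \emph{Bernoulli} unit takes values in $\{\pm1\}$. It has $\psi_j(z)=\log\cosh(z-a_j)+\text{const}$ for a bias $a_j$, and it is smooth.
Given $b\in\R^n$ and $W\in\R^{n\times m}$ with columns $w_j$, the machine is the law proportional to $\exp(-\|v\|^2/2+b^\top v+v^\top Wh)\,dv\prod_j\pi_j(dh_j)$.
Its visible density satisfies
\begin{equation}\label{eq:p}
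\log p(v)=\text{const}-\frac{\|v\|^2}{2}+b^\top v+\sum_{j=1}^m\psi_j(w_j^\top v),
\end{equation}
and $v$ given $h$ is $\mathcal N(b+Wh,I)$.

Let $\cG(n,R)$ be the set of visible distributions with smooth units, any finite $m$, spectral norm $\|W\|\le R$, and $\|\E v\|\le1$.
Let $\cB(n,R)\subset\cG(n,R)$ be the subset with Bernoulli units.
The condition on the mean is a normalization: a translated machine is a machine with the same $W$, and for $R<1$ it takes $O(n)$ samples to center the data.
For units in $\{0,1\}$, the threshold $1$ below becomes $2$.

Throughout, $R$ is fixed, and $c$, $C$ and the asymptotic notation hide positive constants that depend only on $R$.
We assume that $n$ is large, $\epsilon\le1/100$, and $\ell=\log(n/\epsilon)\le n^{1/10}$.
For a polynomial $F$, we write $|F|_1$ for the sum of the absolute values of its coefficients.

\subsection{Spectral Norm below One}

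Let $R<1$, $\alpha=1-R^2$ and $p\in\cG(n,R)$.
By \eqref{eq:p}, $\alpha I\preceq-\nabla^2\log p\preceq I$.
Strong log-concavity gives the Poincar\'e inequality $\mathrm{Var}_p f\le\alpha^{-1}\E_p\|\nabla f\|^2$ and Gaussian concentration \cite{bgl}.
In particular, for $\|u\|\le1$, $t\ge0$ and $k\ge1$,
\begin{equation}\label{eq:tail}
\Pr(|u^\top v|\ge1+t)\le2e^{-\alpha t^2/2},\qquad
\E|u^\top v|^k\le(C\sqrt k)^k,\qquad
\E e^{\alpha(u^\top v)^2/4}\le C .
\end{equation}

\subsection{Models of Learning}

An algorithm \emph{learns} a class if, for every $p$ in it, with probability at least $2/3$ it outputs a distribution $q$ with $\TV(p,q)\le\epsilon$.
An \emph{energy estimate} is a function $F$ such that $\Pr_p(|F-\log p-c_0|>\epsilon)\le\epsilon$ for some constant $c_0$.
Running times count operations on real numbers, and include the time to evaluate $F$ or draw from $q$.

An SQ algorithm \cite{kearns98} sees no samples.
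It adaptively submits functions $\phi:\R^n\to[-1,1]$ and receives $\E_p\phi$ up to an adversarial error $\tau$.
Its \emph{cost} is the maximum of $1/\tau$ and the number of queries. Its computation is unrestricted.

\section{Learning the Gaussian RBM}

In this section we state the upper bounds and then the lower bounds. All proofs are in the appendices.

\subsection{Upper Bound on the Divergence}

Let $R<1$ and $p\in\cG(n,R)$.
Put $r_j(z)=\psi_j(z)-\psi_j(0)-\psi_j'(0)z$ and $b'=\nabla\log p(0)$. Then
\begin{equation}\label{eq:taylor}
\log p(v)=\text{const}-\frac{\|v\|^2}{2}+b'^\top v+\sum_j r_j(w_j^\top v),
\qquad |r_j'(z)|\le|z|,\qquad \sum_j\|w_j\|^2\le nR^2 .
\end{equation}
The score $\nabla\log p$ is $1$-Lipschitz with mean zero, so $\|b'\|\le\E\|v\|\le C\sqrt n$.
None of these bounds involves $m$.
Let $\kappa(p,q)=\sup_H|p(H)-q(H)|$, where $H$ ranges over halfspaces.

\begin{thm}\label{thm:slice}
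Let $R<1$, $p,q\in\cG(n,R)$ and $\kappa=\kappa(p,q)$. Then
\[
\KL(p\|q)+\KL(q\|p)\le Cn\,\kappa\log(2/\kappa).
\]
\end{thm}

\begin{cor}\label{cor:sample}
For $R<1$, the class $\cG(n,R)$ can be learned from $O(n^3\ell^2/\epsilon^4)$ samples with unrestricted computation.
\end{cor}

\subsection{Upper Bound on the Query Complexity}

Every one-dimensional marginal of a machine is a convolution with $\mathcal N(0,1)$.
The convolution suppresses its high frequencies, and moments determine its low frequencies.

\begin{lem}\label{lem:moment}
Let $R<1$ and $p,q\in\cG(n,R)$.
If the expectations under $p$ and $q$ of every monomial of degree at most $k$ differ by at most $n^{-k}$, then $\kappa(p,q)\le Ce^{-ck}$.
\end{lem}

\begin{thm}\label{thm:squp}
For $R<1$, the classes $\cG(n,R)$ and $\cB(n,R)$ can be learned with SQ cost $n^{O(\ell)}$.
The queries are non-adaptive and the output belongs to the class.
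\end{thm}

\subsection{Upper Bound on the Running Time}

Theorem \ref{thm:squp} searches for a machine with given moments.
To avoid this search we fit a polynomial energy, which is a convex problem.
Let $\delta\in[\ell^{-1/2},1]$ be a known upper bound on $\max_j\|w_j\|$. The choice $\delta=1$ is always valid.

\begin{lem}\label{lem:poly}
Let $R<1$. There is $D=O(\delta^2\ell^2)$, with $D\ge\ell$, such that for every $p\in\cG(n,R)$ with column norms at most $\delta$, some polynomial $F$ of degree at most $D$ satisfies
\[
|F|_1\le n^D,\qquad \E_p\|\nabla F-\nabla\log p\|^2\le e^{-12\ell}.
\]
\end{lem}

\begin{algorithm}[H]
\caption{Learning a GRBM with $\|W\|\le R<1$}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $v_1,\dots,v_N$ from $p$, where $N=n^{CD}$.
\STATE Minimize $\frac1N\sum_i\big(\|\nabla F(v_i)\|^2+2\Delta F(v_i)\big)$ to accuracy $e^{-12\ell}$ over $\deg F\le D$, $|F|_1\le n^D$.
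\STATE Draw and store one more point $x_0$ from $p$. Set $T=\lceil1+5\ell/\alpha\rceil$ and $\eta=1/\lceil e^{10\ell}\rceil$.
\STATE Output $F$ and this sampler: starting at $x_0$, apply $x\leftarrow x+\eta\nabla F(x)+\mathcal N(0,2\eta I)$ for $T/\eta$ steps.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:time}
Let $R<1$, and let $p\in\cG(n,R)$ have column norms at most $\delta$.
Algorithm \ref{alg} runs in time $n^{O(\delta^2\ell^2)}\le n^{O(\ell^2)}$.
With probability at least $0.9$, $F$ is an energy estimate and the law $q$ of the sampler satisfies $\TV(p,q)\le\epsilon$.
\end{thm}

\subsection{Lower Bound for $R<1$}

For an integer $M$, let $\cA=\{j/M:j\in\mathbb Z,\ |j|\le M^2\}$. We call
\[
\Lambda(z)=\sum_{a\in\cA}\big(\log\cosh(z-a)-\log\cosh a\big)
\]
the \emph{comb}.
Adding $\Lambda(w^\top v)$ to a log density takes $2M^2+1$ Bernoulli units and adds $(2M^2+1)ww^\top$ to $WW^\top$.

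\begin{lem}\label{lem:comb}
Let $M$ be large. For every polynomial $f$ of degree at most $M^{1/3}$ and every $|z|\le M/2$,
\begin{equation}\label{eq:trap}
\Big|\sum_{a\in\cA}f(a)\sech^2(z-a)-M\int_\R f(a)\sech^2(z-a)\,da\Big|\le|f|_1e^{-3M/4}.
\end{equation}
Moreover $|\Lambda(z)-Mz^2|\le e^{-M/2}$ for $|z|\le M/2$, and $\Lambda(z)\le(M+1)z^2$ for all real $z$.
\end{lem}

By \eqref{eq:trap}, displacing the biases by a small polynomial adds, to first order, a polynomial to the log density.
A fixed point argument then matches moments exactly.

\begin{lem}\label{lem:match}
Let $0<R<1$.
In each case below there are a centered Gaussian $\gamma$ on $\R$ and mean-zero machines $A,A_0\in\cG(1,R)$ such that $A$ and $\gamma$ have the same moments of order less than $k$, and $\chi^2(A\|\gamma)\le1$.
\begin{enumerate}
\item[(a)] For $k\ge2$: each machine has one smooth unit, $A_0=\gamma$, and $\TV(A,\gamma)\ge e^{-Ck}$.
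\item[(b)] For large $M$ and $2\le k\le M^{1/3}$: each machine has $2M^2+1$ Bernoulli units of weight $R/(2M)$, $\TV(A_0,\gamma)\le e^{-M/4}$, and $\TV(A,\gamma)\ge M^{-Ck}$.
\end{enumerate}
\end{lem}

We hide about $\sqrt n$ copies of $A$ in random directions, so that the bound holds even for constant $\epsilon$.

\begin{thm}\label{thm:sqlow}
Let $0<R<1$.
Learning $\cG(n,R)$ requires SQ cost $n^{\Omega(\ell)}$, even with $m=n$.
Learning $\cB(n,R)$ requires SQ cost $n^{\Omega(\ell/\log\ell)}$, even with $m=O(n\ell^6)$.
\end{thm}

\subsection{Lower Bound for $R>1$}

Above the threshold, each visible coordinate can be given two distant modes.
A comb of negligible norm then has enough resolution to read their signs.
For $S\subseteq[n]$ write $\chi_S(v)=\prod_{i\in S}\sign v_i$.

\begin{lem}\label{lem:parity}
Let $R>1$.
There are a product density $Q$ on $\R^n$ and a set $\cT$, both invariant under changing the sign of any coordinate, such that $Q(\cT)\ge1-e^{-n}$ and $Q(\cdot\mid\cT)$ can be sampled in expected polynomial time.
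For every nonempty $S$ of even size there is $P_S\in\cB(n,R)$, with $O(n^{13})$ hidden units, such that $Q_S=(1+0.9\chi_S)Q$ satisfies
\[
\TV(P_S,Q_S)\le e^{-n},\qquad |\log(P_S/Q_S)|\le e^{-n}\ \text{ on }\cT .
\]
\end{lem}

\begin{thm}\label{thm:hard}
Let $R>1$ and $\epsilon=1/100$, and consider the machines in $\cB(n,R)$ with $O(n^{13})$ hidden units.
Learning them requires SQ cost at least $2^{n/4}$.
If any algorithm finds energy estimates for them in time $T(n)$ with probability $2/3$, then parities on $n-2$ uniform bits with noise rate $0.05$ can be learned in time $\mathrm{poly}(n)\,T(n)$.
\end{thm}

\subsubsection*{Discussion}

The best known time for noisy parity is $2^{O(n/\log n)}$ \cite{bkw}.
Unless that problem has a quasi-polynomial algorithm, $R=1$ is the threshold for estimating the energy in quasi-polynomial time.
For SQ learning the threshold is unconditional.
Both lower bounds are computational in nature: Corollary \ref{cor:sample} applies below the threshold, and the family in Lemma \ref{lem:parity} is identified by $O(n)$ samples.

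The general running time has exponent $\ell^2$, while the query complexity has exponent $\ell$.
Theorem \ref{thm:time} gives exponent $O(\ell)$ when all columns have norm at most $\ell^{-1/2}$.
The hard Bernoulli machines of Theorem \ref{thm:sqlow} are of this kind.

\section{Conclusion and Future Work}

We have shown that a spectral norm below one makes Gaussian RBMs of any width learnable in quasi-polynomial time.
For SQ algorithms, no smaller constant makes the problem polynomial, and every constant above one makes it exponential.
We leave three points unresolved: the critical case $R=1$, the factor $\log\ell$ in the exponent for Bernoulli units, and whether time $n^{O(\ell)}$ is possible without a bound on the columns.

\section{Appendices}

\subsection{Proofs of the Upper Bounds}

\begin{proof}[Proof of Theorem \ref{thm:slice}]
Let $u$ be a unit vector and let $|\varphi'(t)|\le1+|t|$.
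By \eqref{eq:tail}, the distribution functions of $u^\top v$ under $p$ and $q$ differ at $t$ by at most $\min\{\kappa,Ce^{-ct^2}\}$.
Integration by parts gives
\[
|(\E_p-\E_q)\varphi(u^\top v)|\le\int(1+|t|)\min\{\kappa,Ce^{-ct^2}\}\,dt\le C\kappa\log(2/\kappa).
\]
Up to a constant, \eqref{eq:taylor} writes $\log p$ as a linear combination of such functions.
For a unit with $w_j\ne0$, take $u=w_j/\|w_j\|$ and $\varphi(t)=r_j(\|w_j\|t)/\|w_j\|^2$, with coefficient $\|w_j\|^2$.
The absolute values of all coefficients sum to at most $n+\|b'\|+nR^2\le Cn$.
The same holds for $\log q$.
It remains to note that $\KL(p\|q)+\KL(q\|p)=(\E_p-\E_q)(\log p-\log q)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sample}]
Halfspaces have VC dimension $n+1$, so the empirical measure $\hat p$ of $N$ samples satisfies $\kappa(p,\hat p)\le C\sqrt{n/N}$ with probability $0.9$.
Output any $q\in\cG(n,R)$ with $\kappa(q,\hat p)\le C\sqrt{n/N}$.
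For $N$ a large multiple of $n^3\ell^2/\epsilon^4$, the distance $\kappa(p,q)$ is at most a small multiple of $\epsilon^2/(n\ell)$.
Theorem \ref{thm:slice} and Pinsker's inequality give $\TV(p,q)\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
Fix a unit vector $u$.
Since $\|u\|_1\le\sqrt n$, the moments of $u^\top v$ of order at most $k$ differ by at most $n^{-k/2}\le e^{-2k}$.
Let $d(\xi)$ be the difference of the two characteristic functions of $u^\top v$.
Taylor's formula, \eqref{eq:tail} and $k!\ge(k/e)^k$ give
\[
|d(\xi)|\le e^{-2k+|\xi|}+2\big(Ce|\xi|/\sqrt k\big)^k\le3e^{-k}\qquad\text{for }|\xi|\le c\sqrt k .
\]
Both marginals are convolutions with $\mathcal N(0,1)$, so $|d(\xi)|\le2e^{-\xi^2/2}$ for all $\xi$.
Hence $\int|d|\le Ce^{-ck}$, and by Fourier inversion the two densities differ uniformly by at most $Ce^{-ck}$.
Integrate this over $[-\sqrt k,\sqrt k]$ and use \eqref{eq:tail} outside.
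After adjusting the constants, the marginals are within $Ce^{-ck}$ in total variation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:squp}]
Let $k=\lceil C_0\ell\rceil$.
For each monomial $v^\beta$ of degree at most $k$, query $n^{-k}v^\beta\mathbf 1\{\|v\|_\infty\le n\}$ with tolerance $n^{-3k}$.
Output any member $q$ of the class that is consistent with the answers. One exists, namely $p$.

The truncated moments of $p$ and $q$ differ by at most $2n^{-2k}$.
By H\"older's inequality and \eqref{eq:tail}, truncation changes a moment by at most $(Ck)^{k/2}\sqrt{2n}\,e^{-\alpha(n-1)^2/4}\le n^{-2k}$.
So Lemma \ref{lem:moment} applies.
For large $C_0$, Theorem \ref{thm:slice} and Pinsker's inequality give $\TV(p,q)\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
We first extend $\psi_j''$ to a strip.
For real $x$, let $\varphi(y)$ be the characteristic function of $h-\E h$ under the law proportional to $e^{xh}\pi_j(dh)$.
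This law has variance $\psi_j''(x)\le1$.
So for $|y|\le1$ we have $|\varphi|\ge1-y^2/2\ge1/2$ and $|\varphi'|,|\varphi''|\le1$.
Thus the Laplace transform of $\pi_j$ has no zeros in $|\mathrm{Im}\,z|\le1$, and there
\[
|\psi_j''(x+iy)|=|\varphi''/\varphi-(\varphi'/\varphi)^2|\le6 .
\]
Write $r_j'(z)=zg_j(z)$, where $g_j(z)=\int_0^1\psi_j''(sz)\,ds$.
Then $g_j$ is analytic and bounded by $6$ on the same strip.

Let $K$ be a large constant and put
\[
L=K^2\delta\ell,\qquad d=\lceil L^2/K\rceil,\qquad \varrho=1+\frac1{\delta L}.
\]
Note that $\delta L\ge1$, $d\ge K\ell\,\delta L$ and $L^2\ge K^4\ell$.
The function $x\mapsto g_j(\delta Lx)$ is analytic and bounded by $6$ inside the Bernstein ellipse of parameter $\varrho$.
Its $i$-th Chebyshev coefficient is therefore at most $12\varrho^{-i}$ in absolute value \cite[Theorem 8.1]{atap}.
Let $P_j(z)$ be the Chebyshev series truncated at degree $d$, evaluated at $x=z/(\delta L)$.

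Put $t=z/\delta$. For $|t|\le L$ we have $|g_j-P_j|\le12\delta L\varrho^{-d}\le12Le^{-K\ell/2}$.
For $|t|>L$ we have
\[
|P_j|\le24L(2|t|/L)^d\le24Le^{2d|t|/L}\le24Le^{4t^2/K}.
\]
Now take $z=w_j^\top v$. Then $t$ satisfies \eqref{eq:tail}, because $\|w_j\|\le\delta$.
If $16/K\le\alpha/8$, then $\E[e^{16t^2/K}\mathbf 1\{|t|>L\}]\le Ce^{-\alpha L^2/8}$.
For large $K$ we obtain
\[
\|(g_j-P_j)(w_j^\top v)\|_{L^4(p)}\le CL\big(e^{-K\ell/2}+e^{-\alpha K^4\ell/32}\big)\le e^{-8\ell}.
\]
Define
\[
F(v)=-\frac{\|v\|^2}{2}+b'^\top v+\sum_j\int_0^{w_j^\top v}zP_j(z)\,dz,
\]
which has degree at most $D=d+2=O(\delta^2\ell^2)$.
By \eqref{eq:taylor}, the triangle inequality and H\"older's inequality,
\[
\|\nabla F-\nabla\log p\|_{L^2(p)}\le\sum_j\|w_j\|\,\|w_j^\top v\|_{L^4(p)}\,e^{-8\ell}\le Cne^{-8\ell}\le e^{-6\ell}.
\]
Finally, $|\cdot|_1$ is submultiplicative, $|w_j^\top v|_1\le\sqrt n\|w_j\|$, and the $i$-th Chebyshev polynomial has $|\cdot|_1\le3^i$.
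Hence $|F|_1\le Cn+24L\,3^dn^{D/2}\sum_j\|w_j\|^2\le n^D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time}]
\emph{The score.} Let $s=\nabla\log p$. Integration by parts gives
\[
\E_p\big[\|\nabla F\|^2+2\Delta F\big]=\E_p\|\nabla F-s\|^2-\E_p\|s\|^2 .
\]
For feasible $F$, the polynomial $\|\nabla F\|^2+2\Delta F$ has degree at most $2D$ and $|\cdot|_1\le n^{3D}$.
There are at most $(n+1)^{2D}$ monomials of degree at most $2D$, each with second moment at most $(CD)^{2D}\le n^{2D}$.
By Chebyshev's inequality and a union bound, $N=n^{CD}$ samples estimate all of them within $n^{-3D}e^{-12\ell}$, with probability $0.95$.
On this event the empirical objective is uniformly within $e^{-12\ell}$ of its mean.
With Lemma \ref{lem:poly}, the output then satisfies
\[
\E_p\|\nabla F-s\|^2\le4e^{-12\ell}\le e^{-10\ell}.
\]
Step 2 is a convex quadratic program of size $n^{O(D)}$, and the sampler makes $e^{O(\ell)}$ steps. This gives the running time.

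\emph{The energy.} The Poincar\'e inequality gives $\mathrm{Var}_p(F-\log p)\le e^{-10\ell}/\alpha\le\epsilon^3$.
By Chebyshev's inequality, $F$ is an energy estimate.

\emph{The sampler.} Fix $F$.
Let $dX_t=s(X_t)\,dt+\sqrt2\,dB_t$ with $X_0\sim p$, a stationary process with transition kernel $\Pi_t$.
Let $q_x$ be the law of the sampler started at $x$.
Since $\E_p\|s\|^2=-\E_p\Delta\log p\le n$, we have $\E\|X_t-X_{t'}\|^2\le6n\eta$ for $|t-t'|\le\eta$.
Girsanov's inequality bounds the divergence of the path laws by a quarter of the expected integrated squared difference of the drifts. It requires only that this expectation be finite; see the localization argument in \cite{chen}.
As $s$ is $1$-Lipschitz,
\[
\E_{x\sim p}\KL(\Pi_T(x,\cdot)\|q_x)\le\frac14\int_0^T\E\|s(X_t)-\nabla F(X_{\eta\lfloor t/\eta\rfloor})\|^2dt\le\frac T2\big(e^{-10\ell}+6n\eta\big).
\]
Synchronous coupling contracts distances by $e^{-\alpha t}$.
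The log-Harnack inequality for a convex potential states that $\KL(\Pi_1(x,\cdot)\|\Pi_1(y,\cdot))\le\|x-y\|^2/4$ \cite{bgl}.
By joint convexity of $\KL$,
\[
\E_{x\sim p}\KL(\Pi_T(x,\cdot)\|p)\le\frac{e^{-2\alpha(T-1)}}4\,\E_{x,y\sim p}\|x-y\|^2\le\frac{n}{2\alpha}e^{-10\ell}.
\]
Pinsker's inequality now gives $\E_{x\sim p}\TV(q_x,p)\le\epsilon/20$.
By Markov's inequality, $\TV(q_{x_0},p)\le\epsilon$ with probability $0.95$.
\end{proof}

\subsection{Proofs of the Lower Bound for $R<1$}

\begin{proof}[Proof of Lemma \ref{lem:comb}]
We use the following bound for the trapezoidal rule \cite[Theorem 5.1]{tw}.
Suppose $g$ is analytic on $|\mathrm{Im}\,a|<1$, tends to zero uniformly at infinity there, and has $L^1$ norm at most $I$ on every horizontal line. Then
\[
\Big|\sum_{j\in\mathbb Z}g(j/M)-M\int_\R g\Big|\le\frac{2MI}{e^{2\pi M}-1}.
\]
Take $g(a)=f(a)\sech^2(z-a)$ and $k=\deg f$.
For real $a$ and $|y|<1$,
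\[
|f(a+iy)|\le|f|_1(M+|a-z|)^k\le|f|_1M^ke^{|a-z|},\qquad |\sech^2(z-a-iy)|\le Ce^{-2|a-z|}.
\]
So $I\le C|f|_1M^k$.
A lattice point outside $\cA$ has $|a|>M$ and contributes at most $4|f|_1|a|^ke^{-|a|}$.
These terms sum to at most $C|f|_1M^{k+1}e^{-M}$.
Since $k\le M^{1/3}$, this proves \eqref{eq:trap}.

Taking $f=1$ gives $|\Lambda''-2M|\le e^{-3M/4}$ on $[-M/2,M/2]$.
On all of $\R$, $\Lambda''$ is at most the full lattice sum, which is periodic in $z$ and at most $2M+1$.
Integrate twice, using $\Lambda(0)=\Lambda'(0)=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:match}]
Write $H_l$ for the orthonormal Hermite polynomials of $\gamma$, and $\|\cdot\|_r$ for Gaussian $L^r$ norms.
Hypercontractivity gives $\|P\|_4\le3^{k/2}\|P\|_2$ for polynomials of degree at most $k$, and hence $\|P\|_2\le3^k\|P\|_1$ by H\"older's inequality.
Suppose $L=dA/d\gamma$ has $\|L-1\|_2\le1$ and $\E_AH_k=\eta$. Two applications of Cauchy--Schwarz give
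\begin{equation}\label{eq:tv}
\eta^2\le\|L-1\|_1\,\|H_k\|_4^2\,\|L-1\|_2\le2\cdot3^k\,\TV(A,\gamma).
\end{equation}
So it suffices to bound the $k$-th Hermite moment from below.

\emph{(a)} Let $\bar H_l$ be the orthonormal Hermite polynomials of $\mathcal N(0,1)$.
The $L^1$ distance from $\bar H_k$ to the polynomials of lower degree is at least $3^{-k}$.
By duality there is $g$ with $|g|\le1/2$ that is orthogonal to those polynomials and has $\langle g,\bar H_k\rangle\ge3^{-k}/2$.

Let $\nu^{-2}=4-R^2$. Take $b=0$ and one unit of weight $R$ with $\pi(dh)\propto e^{-2h^2}(1+g(h/\nu))\,dh$.
Every exponential tilt of $\pi$ has density at most $3$ relative to a Gaussian of variance $1/4$. So $\psi''\le3/4$ and the unit is smooth.
The marginal law of $h$ in the machine is $(1+g(h/\nu))\mathcal N(0,\nu^2)$, and $v=Rh+\mathcal N(0,1)$.

Let $A$ be the law of $v$, and let $A_0=\gamma$ be its law when $g$ is replaced by $0$.
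In the latter machine, $h$ and $v$ are jointly Gaussian with correlation $R/2$.
Therefore $\E_AH_l=(R/2)^l\langle g,\bar H_l\rangle$ for $l\ge1$, and $|L-1|\le1/2$.
Now apply \eqref{eq:tv}.

\emph{(b)} Let $w=R/(2M)$ and $\gamma(t)\propto\exp(-t^2/2+Mw^2t^2)$. The variance of $\gamma$ lies in $[1,2]$.
For $1\le l\le k$, put $P_l(z)=H_l(z/w)$ and
\[
f_l(a)=-\frac1{2\pi M}\int_{-\pi/2}^{\pi/2}P_l'(a+iy)\,dy .
\]
This is a real polynomial of degree less than $k$, with $|f_l|_1\le M^{O(k)}$.
For $|s|<2$,
\[
\frac1\pi\int_{-\pi/2}^{\pi/2}e^{isy}dy=\frac{\sin(\pi s/2)}{\pi s/2},\qquad
\frac12\int_\R e^{sa}\sech^2a\,da=\frac{\pi s/2}{\sin(\pi s/2)} .
\]
Comparing powers of $s$ shows that the two averaging operators are inverse to each other on polynomials. Hence
\begin{equation}\label{eq:inv}
M\int_\R f_l(a)\sech^2(z-a)\,da=-P_l'(z).
\end{equation}

Let $\eta=M^{-C_1k}$. The constant $C_1$ is chosen large compared with the constants in $M^{O(k)}$, none of which depends on $C_1$.
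For large $M$ we have $e^{-M/2}\le\eta^2$.
For $\theta\in[-2\eta,2\eta]^k$ put $f_\theta=\sum_l\theta_lf_l$, so that $|f_\theta(a)|\le\eta M^{O(k)}$ on $\cA$.
Let $A_\theta$ be the machine with $b=0$ and, for each $a\in\cA$, one Bernoulli unit of weight $w$ and bias $a+f_\theta(a)$.
Its squared weight norm is $(2M^2+1)w^2\le R^2$.
Its density is proportional to $U_\theta\gamma$, where
\begin{align*}
\log U_\theta(t)&=\Lambda(wt)-Mw^2t^2+G_\theta(wt)-G_\theta(0),\\
G_\theta(z)&=\sum_{a\in\cA}\big(\log\cosh(z-a-f_\theta(a))-\log\cosh(z-a)\big).
\end{align*}
For $|z|\le1/2$, Taylor's formula for $\tanh$, \eqref{eq:trap} and \eqref{eq:inv} give
\[
G_\theta'(z)=-\sum_{a\in\cA}f_\theta(a)\sech^2(z-a)+O\Big(\sum_{a\in\cA}f_\theta(a)^2\Big)=\sum_l\theta_lP_l'(z)+O(\eta^2M^{O(k)}).
\]
For $|t|\le M$ we have $|wt|\le1/2$ and $|H_l(t)|\le M^{O(k)}$.
Integrating, applying Lemma \ref{lem:comb} and exponentiating, we get
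\[
U_\theta(t)=1+\sum_l\theta_lH_l(t)+O(\eta^2M^{O(k)})\qquad(|t|\le M).
\]
For all $t$ we have $|G_\theta|\le\sum_a|f_\theta(a)|\le1/2$, so $U_\theta(t)\le e^{1+w^2t^2}$.
Thus $U_\theta$ and $1+\sum_l\theta_lH_l$ have bounded $L^4$ norms, and their $L^2$ norms on $\{|t|>M\}$ are at most $Ce^{-M^2/16}$.
Altogether
\begin{equation}\label{eq:U}
\Big\|U_\theta-1-\sum_l\theta_lH_l\Big\|_2\le\eta^2M^{O(k)}\le\eta/10 .
\end{equation}

Define $\Phi_l(\theta)=\E_{A_\theta}H_l$, a continuous function of $\theta$.
By \eqref{eq:U}, $|\E_\gamma U_\theta-1|\le\eta/10$ and $|\Phi_l(\theta)-\theta_l|\le\eta/2$.
So $\theta\mapsto\theta-\Phi(\theta)+\eta e_k$ maps the cube into itself.
By Brouwer's theorem there is $\theta$ with $\Phi(\theta)=\eta e_k$. Take $A=A_\theta$.
Its Hermite moments of orders $1,\dots,k-1$ vanish, \eqref{eq:U} gives $\chi^2(A\|\gamma)\le1$, and \eqref{eq:tv} gives $\TV(A,\gamma)\ge M^{-Ck}$.

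The machine $A_0$ with $\theta=0$ is even.
It has $\|U_0-1\|_2\le2e^{-M/2}+Ce^{-M^2/16}$, so $\TV(A_0,\gamma)\le e^{-M/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sqlow}]
Let $M=\lceil\ell^3\rceil$.
For $\cG$ use Lemma \ref{lem:match}(a) with $k=\lfloor c\ell\rfloor$. For $\cB$ use Lemma \ref{lem:match}(b) with $k=\lfloor c\ell/\log\ell\rfloor$.
For small $c$, both give $a:=\TV(A,\gamma)\ge(\epsilon/n)^{1/8}$. In both cases $k\le\ell$ and $k\to\infty$ with $n$.

\emph{The instances.} Let $d=\lfloor\sqrt n\rfloor$ and fix $d$ disjoint blocks of $d$ coordinates.
Choose independent uniform unit vectors $U=(u_1,\dots,u_d)$, one in each block, and extend them to an orthonormal basis of $\R^n$.
Let $P_U$ have independent coordinates in this basis, with law $A$ along each $u_i$ and $A_0$ along the other vectors.
Let $P_0=A_0^{\otimes n}$.
Both have mean zero and $WW^\top\preceq R^2I$, so they belong to the class, with the stated number of units.
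Replacing every $A_0$ by $\gamma$ gives distributions $\bar P_U$ and $\Gamma=\gamma^{\otimes n}$, within $ne^{-M/4}$ of $P_U$ and $P_0$ in total variation.

\emph{They are far apart.} The Hellinger affinity of $A$ and $\gamma$ is at most $\sqrt{1-a^2}$, so
\[
\TV(\bar P_U,\Gamma)\ge\max\{a,\,1-e^{-da^2/2}\}.
\]
If $\epsilon\le n^{-1/2}$, then $a\ge\epsilon^{3/8}\ge3\epsilon$.
Otherwise $a\ge n^{-3/16}$ and $da^2\to\infty$.
In both cases $\TV(P_U,P_0)>2\epsilon$.

\emph{Queries do not separate them.} On one block, with inner products in $L^2(\gamma^{\otimes d})$, let $f_u(x)=\frac{dA}{d\gamma}(u^\top x)-1$. Then
\[
|\langle f_u,f_{u'}\rangle|=\Big|\sum_{l\ge k}(\E_AH_l)^2(u^\top u')^l\Big|\le|u^\top u'|^k .
\]
The operator norm of $\E_u f_u\otimes f_u$ is at most its Hilbert--Schmidt norm. So for $|\phi|\le1$,
\[
\E_u\langle\phi,f_u\rangle^2\le\big(\E_{u,u'}(u^\top u')^{2k}\big)^{1/2}\le(2k/d)^{k/2}.
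\]
Now pass from $\Gamma$ to $\bar P_U$ one block at a time.
At step $i$, averaging a query over all other coordinates gives a function bounded by $1$ that is independent of $u_i$.
Hence every fixed query $\phi$ on $\R^n$ satisfies
\[
\E_U|\E_{P_U}\phi-\E_\Gamma\phi|\le d(2k/d)^{k/4}+2ne^{-M/4}\le n^{-k/16},
\]
where we used $2k/d\le n^{-1/3}$ and $k\log n\le\ell^2$.

Suppose that a learner has cost at most $n^{k/40}$, and run it with the answers $\E_\Gamma\phi$.
This run is independent of $U$, and its answers are valid for $P_0$.
By Markov's inequality and a union bound, they are all valid for $P_U$ with probability $1-n^{-k/80}$.
On that event the run coincides with a run against the oracle for $P_U$ that answers $\E_\Gamma\phi$ whenever it may.
So the output is within $\epsilon$ of $P_0$ with probability at least $2/3$, and within $\epsilon$ of $P_U$ with probability at least $2/3-o(1)$.
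These events are disjoint, which is a contradiction.
\end{proof}

\subsection{Proofs of the Lower Bound for $R>1$}

\begin{proof}[Proof of Lemma \ref{lem:parity}]
Let $\beta=(1+R^2)/2>1$, and let $V(x)$ be $x^2/2-\log\cosh(\sqrt\beta x)$ minus its minimum.
By strict concavity of $\tanh$ on $(0,\infty)$, $V$ has exactly two minimizers $\pm x_*$, and $V''(x_*)>0$.
Since $V$ grows quadratically and $V''\le1$,
\begin{equation}\label{eq:well}
c(|x|-x_*)^2\le V(x)\le(|x|-x_*)^2/2 .
\end{equation}
Set $B=n^{12}$, $M=n^3$, $\omega=n^2$ and $J=\mathrm{artanh}(0.9)$.
We work in the variable $x=v/\sqrt B$ and define
\[
Q(x)\propto\exp\Big(-B\sum_iV(x_i)+M\omega^2\|x\|^2\Big),\qquad
\cT=\Big\{x:\ \big||x_i|-x_*\big|\le\frac{x_*}{2n}\text{ for all }i\Big\}.
\]
Under $Q(\cdot\mid\cT)$ the coordinates are independent, and each has a $\mathrm{poly}(n)$-Lipschitz log density on two intervals.
Rejection sampling from a piecewise constant envelope therefore takes expected polynomial time.

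\emph{The machine.} Let $k=|S|$, and let $u_1,\dots,u_n$ be an orthonormal basis with $u_1=\mathbf 1_S/\sqrt k$.
Take $b=0$. For each $i$, use $B$ unbiased units of weight $\sqrt{\beta/B}\,e_i$ and one comb of weight $\omega u_i/\sqrt B$.
There are $O(n^{13})$ units, and
\[
WW^\top=\big(\beta+(2M^2+1)\omega^2/B\big)I\preceq R^2I .
\]
Let $\lambda=\omega x_*/\sqrt k\ge x_*n^{3/2}$.
For odd $r\in[1,k-1]$, let $a_r$ be a point of $\cA$ nearest to $r\lambda$. Since $r\lambda\le M$, it is within $1/M$ of $r\lambda$.
In the first comb, replace the biases $\pm a_r$ by $\pm(a_r+\theta_r)$, where $\theta_r=-J(-1)^{(k-1-r)/2}$.
This defines $P_S$. It is even, so its mean is zero. Its density is proportional to
\[
\tilde P(x)=\exp\Big(-B\sum_iV(x_i)+\sum_i\Lambda(\omega u_i^\top x)+G(\omega u_1^\top x)\Big),
\]
where $G$ is the change caused by the displacements and $|G|\le Jn$.
We compare $\tilde P$ with the following multiple of $Q_S$:
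\[
\tilde Q(x)=\exp\Big(-B\sum_iV(x_i)+M\omega^2\|x\|^2+J(\chi_S(x)-1)\Big).
\]

\emph{On $\cT$.} Here $|\omega u_i^\top x|\le2x_*n^{5/2}\le M/2$.
By Lemma \ref{lem:comb}, the combs sum to $M\omega^2\|x\|^2$ up to an error $ne^{-M/2}$.
Let $z=\omega u_1^\top x$ and $\sigma=\sum_{i\in S}\sign x_i$, an even integer.
Then $|z-\lambda\sigma|\le\lambda/2$, so $z$ is at distance at least $\lambda/4$ from all the points $\pm a_r$ and $\pm(a_r+\theta_r)$.
For $a\ge0$,
\[
\log\cosh(z-a)+\log\cosh(z+a)=2\max\{|z|,a\}-2\log2+O\big(e^{-2||z|-a|}\big).
\]
It follows that $G(z)=\sum_{r>|\sigma|}2\theta_r+O(ne^{-\lambda/2})$.
The sum has $(k-|\sigma|)/2$ terms, which alternate between $-2J$ and $2J$, starting with $-2J$ at $r=k-1$.
Since $\sigma$ is even, $\chi_S(x)=(-1)^{(k-|\sigma|)/2}$, and so the sum equals $J(\chi_S(x)-1)$.
Thus $|\log(\tilde P/\tilde Q)|\le e^{-2n}$ on $\cT$.

\emph{Outside $\cT$.} Let $y_i=|x_i|-x_*$.
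By Lemma \ref{lem:comb} and \eqref{eq:well}, both $\tilde P$ and $\tilde Q$ are everywhere at most
\[
\exp\Big(Jn+2n^7\|x\|^2-B\sum_iV(x_i)\Big)\le\exp\big(Cn^8-cB\|y\|^2/2\big).
\]
Outside $\cT$ we have $\|y\|\ge x_*/(2n)$, so both integrate there to at most $\exp(-\Omega(n^{10}))$.
On the other hand, \eqref{eq:well} gives $\int\tilde Q\ge\exp(-Cn\log n)$.
The two normalizing constants therefore have ratio $1+O(e^{-2n})$, and both claims about $P_S$ follow.
The bound on $Q(\cT)$ follows as well, since $Q\le10Q_S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
\emph{Statistical queries.} Suppose the cost is less than $2^{n/4}$.
Fix the random bits of the learner and answer each query by $\E_Q\phi$.
The functions $\chi_S$ are orthonormal in $L^2(Q)$.
By Bessel's inequality, $|\E_{Q_S}\phi-\E_Q\phi|>\tau/2$ for at most $4/\tau^2$ sets $S$.
For all other $S$ the answer is valid for $P_S$, because $\tau\ge4e^{-n}$.
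So the whole run is valid for all but $4\cdot2^{3n/4}$ of the $2^{n-1}-1$ admissible sets.
Since $\TV(Q_S,Q_{S'})=0.45$ for $S\ne S'$, the output is within $\epsilon$ of at most one $P_S$.
For a uniform $S$, and the oracle that answers $\E_Q\phi$ whenever it may, the learner succeeds with probability $o(1)$.

\emph{Noisy parity.} We may assume $T(n)\le2^n$, since otherwise exhaustive search suffices.
Write an example together with its label as a point of $\{\pm1\}^{n-1}$.
Its density relative to the uniform law is $1+0.9\chi_{S_0}$, where $S_0$ consists of the secret set and the label coordinate.
Append a uniform sign as coordinate $n$.
Leaving the label unchanged gives the density $1+0.9\chi_S$ with $S=S_0$. Multiplying the label by the new sign gives it with $S=S_0\cup\{n\}$.
We try both. In one of them $|S|$ is even, and we analyze that one.

Attach to the signs the absolute values of an independent draw from $Q(\cdot\mid\cT)$.
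The result is within $2e^{-n}$ of $P_S$ in total variation.
Given $T(n)$ such points, the algorithm returns an energy estimate $F$ for $P_S$ with probability $2/3-o(1)$.

Now draw $v$ from $Q(\cdot\mid\cT)$, and let $v'$ be $v$ with coordinate $i$ negated.
Both points have density at most $11P_S$, so $F$ is accurate at both with probability at least $1-22\epsilon>3/4$.
In that case Lemma \ref{lem:parity} shows that $|F(v)-F(v')|$ is within $3\epsilon$ of $2J$ if $i\in S$, and is at most $3\epsilon$ otherwise.
A majority vote over $O(\log n)$ draws for each $i$ recovers $S$ with high probability.
Testing the two candidates on fresh examples selects the secret, and repetition amplifies the success probability.
\end{proof}

\end{document}
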